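# How Much Can a Householder Reflector Remember? Sharp Memory Laws for the SVD Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral-RNN builds its transition matrix from $m$ Householder reflectors and a diagonal matrix of singular values near 1. Width is cheap in this parameterization, so we ask how much a network with $m$ reflectors can remember when its width is unlimited. We answer this for linear networks, with sharp leading constants. Memory is the numerical rank, at relative precision $\epsilon$, of the map from $T$ inputs in $\mathbb R^d$ to the final state. Let $\Lambda=\frac{2}{\pi^2}\ln T\ln\frac1\epsilon$. If the singular values lie in $[1-r,1]$, the optimal memory is $m+(1+o(1))d\Lambda$, so each reflector stores one number. If they lie in $[1-r,1+r]$, it is $(1+o(1))(2\lfloor m/2\rfloor+2d)\Lambda$, however small the fixed margin $r$ is. The first law also gives a sharp threshold: a non-expansive network that delays its input by $T$ steps needs either $(1-o(1))dT$ reflectors or exponentially large weights. Our main tool is a decay bound for Lyapunov equations, in which a skew-Hermitian part of rank $m$ costs only $m$ additional eigenvalues.

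## 1 Introduction

A recurrent neural network (RNN) can use a past input only if that input is still distinguishable in its state. Stable gradients do not ensure this. The identity transition matrix has perfectly stable gradients, but a linear network built on it retains only the sum of its inputs.

Zhang, Lei and Dhillon [21] stabilize gradients by writing the transition matrix as $W=U\Sigma V^\top$. The diagonal of $\Sigma$ stays near 1, and $U,V$ are products of $m$ Householder reflectors in total. A multiplication by $W$ costs $O(mn)$ at width $n$. Their expressivity theorems need at least $n$ reflectors, whereas their pixel-MNIST model has $m=32$ and $n=128$. They leave the effect of this truncation for future study.

In this paper, we determine how much memory the truncated parameterization supports. Our contributions are the following:

- We find the largest memory of a linear Spectral-RNN, over all widths and weights, for one-sided and two-sided spectral bands (Table 1). The contribution of a reflector depends on whether singular values may exceed 1.
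- We prove an eigenvalue decay bound for Lyapunov equations whose coefficient has positive definite Hermitian part. The decay rate is asymptotically that of the Hermitian case, and the skew-Hermitian part only shifts the index.
- We locate the number of reflectors at which a delay stops requiring exponentially large weights.
- We extend the non-expansive bound to nonlinear networks at equilibrium, and show that it can fail along other trajectories.

| Singular values | Largest memory at any width | Gain per reflector |
|---|---|---|
| $\sigma_i=1$ | $m+d$ | $1$ |
| $\sigma_i\in[1-r,1]$ | $m+(1+o(1))\,d\Lambda$ | $1$ |
| $\sigma_i\in[1-r,1+r]$ | $(1+o(1))(2\lfloor m/2\rfloor+2d)\,\Lambda$ | $\Lambda$, in pairs |

Table 1: Memory laws, with $\Lambda=\frac2{\pi^2}\ln T\ln\frac1\epsilon$. The first row is elementary. Theorem 1 gives the parameter ranges for the other two.

Section 2 reviews earlier work, and Section 3 states the memory laws. Section 4 gives explicit bounds and the delay threshold. Section 5 treats nonlinear networks, Section 6 presents the Lyapunov bound, and Section 7 concludes. Proofs and constructions are in the appendices.

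## 2 Related Work

Unitary RNNs [1] and Householder-based orthogonal RNNs [13] fix every singular value at 1. Vorontsov et al. [18] allow a band around 1 and observe that this can improve training. Spectral-RNN [21] combines the band with Householder products.

Memory in linear networks has been studied since [10, 20]. In exact arithmetic it is governed by the rank of the Krylov matrix [8], and the numerically measured value can be much smaller [3]. Ganguli et al. [7] show that non-normal amplification can increase memory under noise. Dobson and Ragni [6] observe that the effective rank of the input-to-state Jacobian can saturate even when gradients are stable. Jeon and Kim [11] bound the memory of a *scalar* matrix plus a rank-$m$ matrix by $m+d$. Their invariant subspace argument gives the upper bound in the first row of Table 1, but does not apply to a general $\Sigma$. For real diagonal transition matrices, Ran-Milo et al. [16] prove that a delay requires exponentially large weights or width.

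In numerical linear algebra, Penzl [15] proved rapid eigenvalue decay for Lyapunov equations with a symmetric coefficient, and Sabino [17] improved the rate using optimal shifts. Beckermann and Townsend [4] give a general theory in terms of displacement rank. Since $W-\Sigma$ has rank at most $m$, their theorem implies a memory bound of $O((m+d)\Lambda)$. This is the best width-independent bound we know how to obtain from earlier work. Bounds for non-normal coefficients use eigenvector conditioning, numerical ranges, pseudospectra or dilations [2, 4, 5]. These do not exploit a skew part of low rank, and a single weakly damped rotation already brings the spectrum close to the stability boundary. This leads to our question: *do reflectors add to the logarithmic memory of a diagonal network, or multiply it?*

Our proofs use several classical ideas. Horn and Steinberg [9] showed that the unitary factor of a matrix constrains the arguments of its eigenvalues. We use the related matrix phases and symmetric polar decomposition, for which see [19]. We also use Kato's bound on imaginary powers [12], and an integral formula for Lyapunov equations that is classical for positive coefficients [14]. We prove the versions we need.

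## 3 Memory of the SVD Parameterization

As in [21], $\mathcal H_k(u)$ is the reflector $I-2uu^\top/\|u\|^2$ acting on the last $k$ coordinates of $\mathbb R^n$, and $\mathcal H_k(0)=I$. Given $m=m_1+m_2$, the transition matrix is $W=U\Sigma V^\top$, where $\Sigma=\mathrm{diag}(\sigma)$ and

$$U=\mathcal H_n(u_n)\cdots\mathcal H_{n-m_1+1}(u_{n-m_1+1}),\qquad V=\mathcal H_n(v_n)\cdots\mathcal H_{n-m_2+1}(v_{n-m_2+1}).$$

The linear network is $h^{(t)}=Wh^{(t-1)}+Mx^{(t-1)}$, with $h^{(0)}=0$ and $M\in\mathbb R^{n\times d}$. It maps $(x^{(T-1)},\dots,x^{(0)})$ to $h^{(T)}$ by the matrix

$$J_T(W,M)=[\,M\ \ WM\ \cdots\ W^{T-1}M\,].$$

We write $s_j$ for singular values and $\lambda_j$ for Hermitian eigenvalues, both in decreasing order, and $\|\cdot\|$ for the spectral norm. Throughout, $T\ge2$ and $0<\epsilon<1$.

**Definition 1.** *Let $\mathrm{rank}_\epsilon J$ be the number of singular values of $J$ exceeding $\epsilon\|J\|$. For an interval $\mathcal I\subset[0,\infty)$, the memory $\mathrm{Mem}(\mathcal I)$ is the maximum of $\mathrm{rank}_\epsilon J_T(W,M)$ over all widths $n$, all $M$, and all $W$ as above with every $\sigma_i\in\mathcal I$.*

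Thus memory counts the independent input directions that remain visible when the state is read at relative precision $\epsilon$. Exact rank would be uninformative, since a diagonal network of width $dT$ can already have rank $dT$.

**Proposition 1.** *If $m<T$ and $\epsilon\le1/2$, then $\mathrm{Mem}(\{1\})=m+d$.*

**Theorem 1.** *Fix $0<r\le1/2$. Let $T\to\infty$ and $\epsilon\to0$ with $\ln(1/\epsilon)=o(\ln T)$, and put $\Lambda=\frac2{\pi^2}\ln T\ln\frac1\epsilon$.*

*(i) If $m\le T/3$, then*
$$\mathrm{Mem}([1-r,1])=m+(1+o(1))\,d\Lambda .$$

*(ii) If $\ln(m+1)=o(\ln T)$, then*
$$\mathrm{Mem}([1-r,1+r])=(1+o(1))\big(2\lfloor m/2\rfloor+2d\big)\Lambda .$$

*The $o(1)$ terms are uniform in $d$ and in the split $m=m_1+m_2$. In (i) they are also uniform in $m$.*

The upper bounds follow from Section 4, and Appendix B constructs matching networks. In (ii), each pair of reflectors turns about $\Lambda$ decaying modes and $\Lambda$ growing modes into undamped oscillations. The resulting block has all its eigenvalues on the unit circle, and all its powers have norm at most $1/\epsilon$. Exponential growth is used only to raise the input term from $d\Lambda$ to $2d\Lambda$.

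## 4 Explicit Bounds for Spectral-RNN

For $\kappa\ge1$, define
$$\omega(\kappa)=\big(\sqrt{\ln\kappa}+6\big)^2 ,$$
so that $\omega(\kappa)\sim\ln\kappa$ as $\kappa\to\infty$. The results of this section are proved in Appendix A.

### 4.1 Singular values at most one

**Theorem 2.** *Let $W=F_1F_2^\top$, where $F_1,F_2$ are real square matrices of norm at most 1 and $\mathrm{rank}(F_1-F_2)\le m$. For every $M\in\mathbb R^{n\times d}$ and $1/T\le\eta\le1$,*

$$\mathrm{rank}_\epsilon J_T(W,M)\le m+\frac{2d}{\pi^2}\,\omega(1/\eta)\Big(\ln\frac8\epsilon+\eta T\Big).\tag{1}$$

A Spectral-RNN with $\sigma_i\in[0,1]$ has this form, with $F_1=U\Sigma^{1/2}$ and $F_2=V\Sigma^{1/2}$. Indeed, $U-I$ and $V-I$ have ranks at most $m_1$ and $m_2$. Taking $\eta=1/T$ gives

$$\mathrm{Mem}([0,1])\le m+\frac{2d}{\pi^2}\,\omega(T)\ln\frac{22}\epsilon.\tag{2}$$

Dividing $W$ by $1+r$ rescales the columns of $J_T$ by a matrix of condition number at most $e^{rT}$. So (2) also holds for $[0,1+r]$ after adding $rT$ to $\ln(22/\epsilon)$. The generalization bound in [21, Corollary 1] contains the factor $(1+r)^{2T}$, which is polynomial in $T$ only when $r=O(\ln T/T)$. Throughout that range, memory is at most $m+O(d\ln T\ln(T/\epsilon))$.

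### 4.2 Singular values on both sides of one

**Theorem 3.** *With $\nu=d+\lfloor m/2\rfloor$,*
$$\mathrm{Mem}([\tfrac12,\tfrac32])\le m+2\nu\Big\lceil\frac2{\pi^2}\ln(4T)\ln\frac8\epsilon\Big\rceil .$$

This is an application of [4], after a change of basis that halves the displacement rank due to the reflectors. The main content of Theorem 1(ii) is that the bound is asymptotically attained.

### 4.3 The delay task

With an output matrix $Y\in\mathbb R^{d\times n}$, the network has impulse response $YW^tM$. A pure delay has response $I_d$ at one lag and zero at the others.

**Corollary 1.** *For every $0<\gamma<1$ there is an $\eta>0$ with the following property. Suppose that $T\ge1/\eta$, $m\le(1-\gamma)dT$, all $\sigma_i\in[0,1]$, and*

$$\sum_{t=0}^{2T-2}\big\|YW^tM-\mathbf 1_{\{t=T-1\}}I_d\big\|\le\frac12.\tag{3}$$

*Then $\|Y\|\|M\|\ge e^{\eta T}/(16T)$, at every width. With $m=d(T-1)$, the left side of (3) can be made zero with $\Sigma=I$ and $\|Y\|=\|M\|=1$.*

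## 5 Extending the Bound to Nonlinear Networks

Consider $h^{(t)}=\phi(Wh^{(t-1)}+Mx^{(t-1)}+b)$, where $\phi$ acts entrywise and has slopes in $[0,1]$. This includes ReLU, leaky ReLU and tanh.

**Corollary 2.** *Let all $\sigma_i\in[0,1]$. Suppose that $h^*=\phi(Wh^*+Mx^*+b)$ and that $\phi$ is differentiable at this preactivation. Along this constant trajectory, the Jacobian of $h^{(T)}$ with respect to the inputs has $\epsilon$-rank at most $d$ plus the right side of (2).*

Some restriction on the trajectory is necessary. Take ReLU, $W=I$, $M=\mathbf 1$, biases $b_i=\frac12-i$ for $0\le i<T$, initial state zero, and inputs $x^{(t)}=t$. Then $\partial h_i^{(T)}/\partial x^{(t)}=\mathbf 1_{\{t\ge i\}}$. This triangular matrix has singular values $\big(2\sin\frac{(2j-1)\pi}{4T+2}\big)^{-1}$, so its $\epsilon$-rank is at least $\min\{T,\lfloor1/(2\epsilon)\rfloor\}$. Changing activation patterns are therefore a separate source of memory.

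## 6 Eigenvalue Decay for Lyapunov Equations

For a complex square matrix, write $\mathrm{Re}\,A=(A+A^*)/2$ and $\mathrm{Im}\,A=(A-A^*)/(2i)$. If $\mathrm{Re}\,A\succ0$, define

$$\mu(A)=\frac2\pi\,\mathrm{tr}\arctan\big|(\mathrm{Re}\,A)^{-1/2}(\mathrm{Im}\,A)(\mathrm{Re}\,A)^{-1/2}\big| .$$

This is the sum of the absolute phases of $A$, in units of $\pi/2$. However large the skew part is in norm,
$$\mu(A)\le\mathrm{rank}(A-A^*).$$

**Theorem 4.** *Suppose $\mathrm{Re}\,A\succeq\alpha I$ and $\mathrm{Re}\,A^{-1}\succeq\beta^{-1}I$, with $\alpha,\beta>0$. Let $AX+XA^*=BB^*$, where $\mathrm{rank}\,B\le d$. Then for $0<\delta<1$,*

$$\mathrm{rank}_\delta X\le\mu(A)+\frac d{\pi^2}\,\omega(\beta/\alpha)\ln\frac{36}\delta .$$

For Hermitian $A$, the known bound is $d\lceil\pi^{-2}\ln(4\beta/\alpha)\ln(4/\delta)\rceil$ [4]. Moving a skew part of rank $m$ to the right-hand side would replace $d$ by $d+2m$. Theorem 4 keeps the leading term and adds at most $m$. Neither the coefficient of $\mu(A)$ nor the constant $1/\pi^2$ can be reduced, since the proof of Theorem 2 would then contradict the lower bound in Theorem 1(i).

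The proof passes from $A$ to its principal logarithm, whose skew part has controlled trace norm $\|\cdot\|_*$.

**Lemma 1.** *Under the assumptions of Theorem 4, $L=\log A$ satisfies*
$$(\ln\alpha)I\preceq\mathrm{Re}\,L\preceq(\ln\beta)I,\qquad\|\mathrm{Im}\,L\|<\frac\pi2,\qquad\|\mathrm{Im}\,L\|_*\le\frac\pi2\mu(A).$$

We compare $X$ with the solutions of two new Lyapunov equations, with coefficients $\frac\pi2I\mp iL$. Their large eigenvalues are counted by a trace inequality.

**Lemma 2.** *Suppose $0\preceq\mathrm{Re}\,G\preceq\pi I$ and the spectrum of $\mathrm{Im}\,G$ lies in an interval of length $\ln\kappa$. If $X\succ0$ and $GX+XG^*$ is positive semidefinite of rank at most $d$, then*
$$\mathrm{tr}\,\mathrm{Re}\,G\le\frac d{4\pi}\,\omega(\kappa)\ln(9\,\mathrm{cond}\,X).$$

## 7 Conclusions

In a non-expansive linear Spectral-RNN, unlimited width supplies only logarithmic memory, and each further stored number costs one reflector. Singular values above 1 let each reflector store about $\Lambda$ numbers through non-normal amplification. These results concern what the parameterization can represent, and we have not studied whether training finds the extremal networks. We also leave open the sharp law when $r$ decreases polynomially with $T$, and the memory of nonlinear networks along general trajectories.

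## Appendix A Proofs

We use the Fourier integral

$$\int_{\mathbb R}\frac{e^{itz}}{\cosh\pi t}\,dt=\frac1{\cosh(z/2)},\qquad|\mathrm{Im}\,z|<\pi,\tag{4}$$

and the Cayley transform $\mathrm{Cay}(Z)=(I-Z)(I+Z)^{-1}=2(I+Z)^{-1}-I$. The second expression shows that the skew parts of $Z$ and $\mathrm{Cay}(Z)$ have the same rank.

### A.1 Proof of Proposition 1

We first record a convenient way to construct networks.

**Lemma 3.** *Let $P$ be real symmetric with spectrum in $\mathcal I$, and let $Q$ be orthogonal with $\mathrm{rank}(Q-I)\le m$. Then $\mathrm{rank}_\epsilon J_T(PQ,M)\le\mathrm{Mem}(\mathcal I)$ for every $M$ with $d$ columns.*

*Proof.* An orthogonal change of basis makes $P=\Sigma$ diagonal. If $Qx\ne x$, the reflector along $Qx-x$ sends $Qx$ to $x$ and fixes every fixed vector of $Q$. By induction, $Q$ is a product of at most $m$ reflectors. Write $Q=V^\top U$, with at most $m_1$ factors in $U$ and $m_2$ in $V$. Then $U(\Sigma Q)U^\top=U\Sigma V^\top$. Finally, prepend $m$ coordinates that receive no input. Every reflector now has the support required in Section 3. None of these steps changes the nonzero singular values of $J_T$. □

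If $\Sigma=I$, the space $\mathrm{range}(M)+\mathrm{range}(W-I)$ is $W$-invariant and has dimension at most $m+d$. This gives the upper bound.

For the lower bound, feed one input into a cyclic shift of $m+1$ coordinates, and each other input into its own coordinate with transition 1. The shift block of $J_TJ_T^\top$ is diagonal, with entries $\lfloor T/(m+1)\rfloor$ or $\lceil T/(m+1)\rceil$. After scaling the input weights, all $m+d$ singular values are within a factor $\sqrt2$ of one another. Lemma 3 applies. □

### A.2 Proof of Lemma 1

If $Z$ has no eigenvalue in $(-\infty,0]$, then

$$\log Z=\int_0^\infty\big[(1+x)^{-1}I-(xI+Z)^{-1}\big]dx,$$
$$\mathrm{Im}\log Z=\int_0^\infty(xI+Z)^{-1}(\mathrm{Im}\,Z)(xI+Z)^{-*}\,dx .$$

Apply the second formula to $Z=\pm iA$, whose logarithms are $L\pm\frac{i\pi}2I$. This gives $-\frac\pi2I\prec\mathrm{Im}\,L\prec\frac\pi2I$.

Next put $P=xI+\mathrm{Re}\,A$ and $H=P^{-1/2}(\mathrm{Im}\,A)P^{-1/2}$. Then

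$$(xI+A)^{-1}=P^{-1/2}(I-iH)(I+H^2)^{-1}P^{-1/2}.\tag{5}$$

Thus $\mathrm{Re}\,(xI+A)^{-1}\preceq P^{-1}\preceq(x+\alpha)^{-1}I$, and integration gives $\mathrm{Re}\,L\succeq(\ln\alpha)I$. The same argument for $A^{-1}$ gives $\mathrm{Re}\,L\preceq(\ln\beta)I$.

Splitting $H$ into its positive and negative parts in (5) gives

$$\|\mathrm{Im}\,(xI+A)^{-1}\|_*\le\mathrm{tr}\big(P^{-1}|H|(I+H^2)^{-1}\big).\tag{6}$$

Let $\Phi(x)=\mathrm{tr}\arctan|H(x)|$. The rank of $H(x)$ is constant, so locally its nonzero eigenvalues stay away from zero. Hence locally $\Phi=\mathrm{tr}f(H)$ for a smooth $f$ that vanishes near zero and equals $\arctan|\cdot|$ near the nonzero eigenvalues. Since $H'=-\frac12(P^{-1}H+HP^{-1})$,

$$\Phi'=\mathrm{tr}(f'(H)H')=-\mathrm{tr}\big(P^{-1}|H|(I+H^2)^{-1}\big).$$

Integrating (6) yields $\|\mathrm{Im}\,L\|_*\le\Phi(0)=\frac\pi2\mu(A)$. □

### A.3 Proof of Lemma 2

For real $y$, put $z=2\pi+iy$ and $E=(G+\bar zI)(G-zI)^{-1}$. For every vector $v$, we have $\|(G-zI)v\|\ge\pi\|v\|$ and

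$$\|(G+\bar zI)v\|^2-\|(G-zI)v\|^2=8\pi\,v^*(\mathrm{Re}\,G)v\le8\pi^2\|v\|^2 .$$

Therefore $\|E\|\le3$. Also,

$$EXE^*-X=4\pi(G-zI)^{-1}(GX+XG^*)(G-zI)^{-*}.$$

So all singular values of $X^{-1/2}EX^{1/2}$ are at least 1, and at most $d$ differ from 1. Each is at most $3\sqrt{\mathrm{cond}\,X}$. Consequently

$$\ln|\det E|\le\frac d2\ln(9\,\mathrm{cond}\,X).\tag{7}$$

An eigenvalue $a+ib$ of $G$ has $0\le a\le\pi$, and $b$ lies in the given interval of length $w=\ln\kappa$. Its contribution to $\ln|\det E|$ is

$$\int_{2\pi-a}^{2\pi+a}\frac{t\,dt}{t^2+(y-b)^2}\ge0 .$$

Integrate (7) in $y$ over that interval, enlarged by $s>4$ at each end. Since $2\arctan(s/t)\ge\pi-2t/s$, this eigenvalue contributes at least $2\pi a(1-4/s)$. Summing over eigenvalues,

$$2\pi(1-4/s)\,\mathrm{tr}\,\mathrm{Re}\,G\le(w+2s)\frac d2\ln(9\,\mathrm{cond}\,X).$$

For $s=4+\sqrt{2w+16}$ we have $(w+2s)/(1-4/s)=(\sqrt{w+8}+\sqrt8)^2\le\omega(\kappa)$. □

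### A.4 Proof of Theorem 4

Put $C=A^{-1/2}B$. We claim that

$$X=\int_{\mathbb R}e^{itL}CC^*e^{-itL^*}\frac{dt}{2\cosh\pi t}.\tag{8}$$

Suppose first that $A$ is diagonalizable, with eigenvalues $\zeta_j$. Taking $z=\log\zeta_j-\log\bar\zeta_k$ in (4) gives
$$\int_{\mathbb R}\zeta_j^{\,it-1/2}\,\bar\zeta_k^{\,-it-1/2}\frac{dt}{2\cosh\pi t}=\frac1{\zeta_j+\bar\zeta_k},$$
which is (8) in an eigenbasis. The general case follows by continuity. Dominated convergence applies because $\|e^{itL}\|\le e^{|t|\|\mathrm{Im}\,L\|}$ and $\|\mathrm{Im}\,L\|<\pi/2$.

Define
$$G_\pm=\frac\pi2I\mp iL,\qquad X_\pm=\int_0^\infty e^{-tG_\pm}CC^*e^{-tG_\pm^*}dt .$$
Then $G_\pm X_\pm+X_\pm G_\pm^*=CC^*$. The weight in (8) lies between $\frac12e^{-\pi|t|}$ and $e^{-\pi|t|}$, so

$$\tfrac12(X_++X_-)\preceq X\preceq X_++X_- .\tag{9}$$

Let $N_\pm$ be the number of eigenvalues of $X_\pm$ exceeding $\delta\|X\|/2$. By Weyl's inequality, $\mathrm{rank}_\delta X\le N_++N_-$.

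Let the columns of $Z_\pm$ be orthonormal eigenvectors for these eigenvalues. Put $\tilde G_\pm=Z_\pm^*G_\pm Z_\pm$ and $\tilde X_\pm=Z_\pm^*X_\pm Z_\pm$. Because $X_\pm Z_\pm=Z_\pm\tilde X_\pm$,

$$\tilde G_\pm\tilde X_\pm+\tilde X_\pm\tilde G_\pm^*=Z_\pm^*CC^*Z_\pm .$$

By (9), $\mathrm{cond}\,\tilde X_\pm\le4/\delta$. Moreover, $\mathrm{Re}\,G_\pm=\frac\pi2I\pm\mathrm{Im}\,L$ and $\mathrm{Im}\,G_\pm=\mp\mathrm{Re}\,L$. Lemma 1 therefore lets us apply Lemma 2 to each nonempty compression, with $\kappa=\beta/\alpha$:

$$\mathrm{tr}\,\mathrm{Re}\,\tilde G_++\mathrm{tr}\,\mathrm{Re}\,\tilde G_-\le\frac d{2\pi}\,\omega(\beta/\alpha)\ln\frac{36}\delta .$$

The left side equals
$$\frac\pi2(N_++N_-)+\mathrm{tr}\big[(Z_+Z_+^*-Z_-Z_-^*)\,\mathrm{Im}\,L\big].$$
A difference of orthogonal projections has norm at most 1. By Lemma 1, this expression is at least $\frac\pi2(N_++N_--\mu(A))$. The theorem follows. □

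### A.5 Proof of Theorem 2

We split each time step into two. Put $\rho=e^{-\eta/2}$ and

$$\hat W=\rho\begin{pmatrix}0&F_1\\F_2^\top&0\end{pmatrix},\qquad\hat M=\begin{pmatrix}M\\0\end{pmatrix}.$$

Then $\|\hat W\|\le\rho$ and $\mathrm{rank}(\hat W-\hat W^\top)\le2m$. The solution of $\hat X-\hat W\hat X\hat W^\top=\hat M\hat M^\top$ is $\hat X=\mathrm{diag}(X,X')$, where

$$X=\sum_{t\ge0}e^{-2\eta t}W^tMM^\top(W^t)^\top,\qquad X'=\rho^2F_2^\top XF_2 .$$

In particular $\|\hat X\|=\|X\|$. The identity $X=MM^\top+\rho^2F_1X'F_1^\top$ gives $\lambda_{j+d}(X)\le\lambda_j(X')$. Hence for every $\delta$,

$$\mathrm{rank}_\delta\hat X\ge2\,\mathrm{rank}_\delta X-d.\tag{10}$$

Write $J=J_T(W,M)$ and $N=\mathrm{rank}_\epsilon J$. We have $X\succeq e^{-2\eta T}JJ^\top$. Grouping the series for $X$ into blocks of $T$ terms, and using $\|W\|\le1$ and $\eta T\ge1$, gives $\|X\|\le\|J\|^2/(1-e^{-2})$. Thus

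$$\mathrm{rank}_\delta X\ge N\quad\text{for}\quad\delta=(1-e^{-2})\epsilon^2e^{-2\eta T}.\tag{11}$$

Now let $A=\mathrm{Cay}(\hat W)$ and $B=\sqrt2(I+\hat W)^{-1}\hat M$. Then $A\hat X+\hat XA^\top=BB^\top$. For $v=(I+\hat W)u$,

$$\mathrm{Re}(v^*Av)=\|u\|^2-\|\hat Wu\|^2\ge\frac{1-\rho}{1+\rho}\|v\|^2\ge\frac\eta5\|v\|^2 .$$

The same holds for $A^{-1}=\mathrm{Cay}(-\hat W)$. Also $\mu(A)\le2m$. Theorem 4, (10) and (11) give

$$2N-d\le2m+\frac d{\pi^2}\,\omega(25/\eta^2)\ln\frac{36}\delta .$$

Since $\sqrt{\ln5}+3\sqrt2<6$, we have $\omega(25/\eta^2)\le2\omega(1/\eta)$. Also $\ln(36/\delta)\le2(\ln(7/\epsilon)+\eta T)$. Therefore

$$N\le m+\frac d2+\frac{2d}{\pi^2}\,\omega(1/\eta)\Big(\ln\frac7\epsilon+\eta T\Big).$$

Replacing 7 by 8 absorbs $d/2$, because $\omega\ge36$. □

### A.6 Proof of Theorem 3

For disjoint closed sets $E,F$, let $Z_k(E,F)$ be the infimum of $\sup_E|f|/\inf_F|f|$ over rational functions $f$ of degree at most $k$. We use two results from [4, Theorem 2.1 and the proof of Corollary 4.2].

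- If $S,\Pi$ are normal with spectra in $E,F$, and $\mathrm{rank}(SK-K\Pi)\le\nu$, then $s_{1+\nu k}(K)\le Z_k(E,F)\|K\|$.
- For disjoint real intervals $[a,b]$ and $[a',b']$, we have $Z_k\le4\exp(-\pi^2k/\ln(16\gamma))$, where $\gamma=\frac{|a'-a||b'-b|}{|a'-b||b'-a|}$. By Möbius invariance, an endpoint may be infinite.

Put $R=\Sigma^{1/2}V^\top$, $Q=V^\top U$, and $A=RWR^{-1}=\Sigma^{1/2}Q\Sigma^{1/2}$. Let $K=RJ_T(W,M)=J_T(A,RM)$. As $\mathrm{cond}\,R<2$, it suffices to bound $\mathrm{rank}_{\epsilon/2}K$.

Since $\mathrm{rank}(Q-I)\le m$, the real normal form of $Q$ has at most $\lfloor m/2\rfloor$ nonsymmetric rotation blocks. Change the sign of one off-diagonal entry in each. The result is a symmetric matrix $Q_s$ with at most $m$ negative eigenvalues. The matrix $S=\Sigma^{1/2}Q_s\Sigma^{1/2}$ also has at most $m$ negative eigenvalues, and $\mathrm{rank}(A-S)\le\lfloor m/2\rfloor$.

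Let $\Pi$ be the signed block shift that sends block columns $[K_0,\dots,K_{T-1}]$ to $[K_1,\dots,K_{T-1},-K_0]$. It is orthogonal, and its eigenvalues satisfy $z^T=-1$. The matrix $AK-K\Pi$ vanishes outside its last block, so $\mathrm{rank}(SK-K\Pi)\le\nu$.

In an orthonormal eigenbasis of $S$, delete the at most $m$ rows belonging to negative eigenvalues. Applying the first cited result to the remaining rows gives

$$s_{m+2\nu k+1}(K)\le Z_{2k}(E,F)\|K\|,\qquad E=[0,\infty),\quad F=\{e^{i\varphi}:\pi/T\le|\varphi|\le\pi\}.$$

The degree-two map $z\mapsto(1-z)^2/(4z)$ sends $E$ into $[0,\infty]$ and $F$ into $[-1,-\sin^2\frac\pi{2T}]$. These intervals have $\gamma=\sin^{-2}\frac\pi{2T}\le T^2$. By composition,
$$Z_{2k}(E,F)\le4\exp\Big(-\frac{\pi^2k}{2\ln(4T)}\Big).$$
This is at most $\epsilon/2$ when $k\ge\frac2{\pi^2}\ln(4T)\ln\frac8\epsilon$. □

### A.7 Proof of Corollary 1

By (3), the block Hankel matrix $(YW^{i+j}M)_{0\le i,j<T}$ is within $1/2$ of a permutation matrix. All its $dT$ singular values are therefore at least $1/2$. It factors as $\mathcal OJ_T$, where $\mathcal O$ has block rows $YW^i$. Since $\|\mathcal O\|\le\sqrt T\|Y\|$ and $\|J_T\|\le\sqrt T\|M\|$, we have $\mathrm{rank}_\epsilon J_T=dT$ whenever $\epsilon<(2T\|Y\|\|M\|)^{-1}$. Theorem 2 gives

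$$\gamma T\le\frac2{\pi^2}\,\omega(1/\eta)\big(\ln(16T\|Y\|\|M\|)+\eta T\big).$$

Choose $\eta\le1$ so small that $4\eta\,\omega(1/\eta)\le\pi^2\gamma$. Then $\ln(16T\|Y\|\|M\|)\ge\eta T$.

For the last assertion, use $d$ cyclic shifts of length $T$, each a product of $T-1$ reflectors. Write to the first coordinate of each, read from the last, and pad as in Lemma 3. □

### A.8 Proof of Corollary 2

Let $D$ be the diagonal matrix of slopes at the equilibrium. The Jacobian is $J=J_T(DW,DM)=[DM,\ D^{1/2}K]$, where

$$K=D^{1/2}W\,J_{T-1}(DW,DM)=J_{T-1}\big(D^{1/2}WD^{1/2},\ D^{1/2}WDM\big).$$

Thus $\|K\|\le\|J\|$ and $s_{j+d}(J)\le s_j(K)$, so $\mathrm{rank}_\epsilon J\le d+\mathrm{rank}_\epsilon K$. The case $T=2$ is immediate. Otherwise apply Theorem 2 to $K$, with $F_1=D^{1/2}U\Sigma^{1/2}$, $F_2=D^{1/2}V\Sigma^{1/2}$ and $\eta=1/(T-1)$. □

## Appendix B Matching Constructions and Proof of Theorem 1

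The upper bounds follow from (2) and Theorem 3, using $m\le2\nu$. We now prove the lower bounds. All statements below are for sufficiently large $T$.

### B.1 Decaying and growing blocks

Put $\theta=500\epsilon$, $\ell=\lfloor T/3\rfloor$ and $\Delta=\pi^2/(2\ln(1/\theta))$. Let

$$a_*=\frac{(\ln T)^7}T\ \text{ in case (i)},\qquad a_*=\frac{(m+1)^2(\ln T)^7}T\ \text{ in case (ii)}.$$

Let $a_0,\dots,a_{k-1}$ be the terms of the sequence $a_j=\theta^3e^{-j\Delta}$ that are at least $a_*$. The assumptions of Theorem 1 give
$$k=(1+o(1))\Lambda,\qquad5\le k\le(\ln T)^2 .$$

Consider the $k\times k$ Cauchy matrix with entries
$$\frac{2\sqrt{a_ia_j}}{a_i+a_j}=\mathrm{sech}\frac{(i-j)\Delta}2 .$$
It is Toeplitz. By (4) and Poisson summation, its symbol is

$$\sum_{j\in\mathbb Z}e^{ij\varphi}\,\mathrm{sech}\frac{j\Delta}2=\frac{2\pi}\Delta\sum_{j\in\mathbb Z}\mathrm{sech}\frac{\pi(\varphi+2\pi j)}\Delta .$$

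The left side is at most $1+2\pi/\Delta$. The right side is at least $(2\pi/\Delta)e^{-\pi^2/\Delta}=(2\pi/\Delta)\theta^2$. Let $C$ be this matrix scaled to have norm 1, and let $S=\mathrm{diag}(a_j)$. Then, for a real vector $g$,

$$\tfrac12\theta^2I\preceq C\preceq I,\qquad SC+CS=gg^\top,\qquad\|g\|^2\le2\theta^3.\tag{12}$$

The *decaying block* has transition $D=\mathrm{Cay}(S)$ and input vector $c=\sqrt2(I+S)^{-1}g$. By (12), $C-DCD=cc^\top$. For $f(t)=x^\top D^tc$, it follows that

$$\sum_{t\ge0}f(t)^2=x^\top Cx,\qquad\sum_{t\ge\ell}f(t)^2\le e^{-4a_*\ell}\|x\|^2=o(\theta^2)\|x\|^2 .$$

Viewed as a vector indexed by $0\le t<T$, the response therefore satisfies

$$\tfrac12\theta\|x\|\le\|f\|\le\|x\|,\tag{13}$$

and its part outside the first $\ell$ entries has norm at most $\|f\|/28$.

The *growing block* has transition $D^{-1}$ and input vector $D^{T-1}c$. Its responses are the time reversals of these. The diagonal entries of $D$ and $D^{-1}$ tend uniformly to 1, and those of $D$ are less than 1.

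### B.2 The oscillating block

We construct a transition $W_0=PQ$ as in Lemma 3, an input vector $v$, and a matrix $\Gamma$ such that, for every $t_0\ge0$,

$$\tfrac14\theta^2I\preceq\Gamma\preceq2I,\qquad\tfrac12\Gamma\preceq\sum_{t=t_0}^{t_0+\ell-1}W_0^tvv^\top(W_0^t)^\top\preceq2\Gamma .\tag{14}$$

Its dimension will be $m$ in case (i) and $2kq$ in case (ii), where $q=\lfloor m/2\rfloor$. If this dimension is zero, we omit the block.

In case (i) we have $m\le\ell$. Take the cyclic shift of $m$ coordinates, $v=\sqrt{m/\ell}\,e_1$ and $\Gamma=P=I$. The rest of this subsection treats case (ii).

**Coupling the modes.** Let $C_2=\mathrm{diag}(C,C)$ and

$$\Omega=\begin{pmatrix}S&0\\0&-S\end{pmatrix}-\frac12\begin{pmatrix}g\\g\end{pmatrix}\begin{pmatrix}g\\-g\end{pmatrix}^{\!\top}C_2^{-1}.$$

By (12),
$$\Omega C_2+C_2\Omega^\top=0,\qquad\|\Omega\|\le5\theta,\qquad\mathrm{rank}(\Omega-\Omega^\top)\le2 .$$
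In particular, $C_2^{-1/2}\Omega C_2^{1/2}$ is skew-symmetric.

Since $S-gg^\top C^{-1}=-CSC^{-1}$, the matrix determinant lemma gives

$$\chi(z):=1-g^\top C^{-1}(zI+S)^{-1}g=\prod_j\frac{z-a_j}{z+a_j}.$$

A second application gives
$$\det(zI+\Omega)=\tfrac12\det(z^2I-S^2)\big(\chi(z)+\chi(-z)\big).$$
So the eigenvalues of $\Omega$ are $i\xi$, where $\xi$ runs over the $2k$ real solutions of

$$\psi(\xi):=2\sum_j\arctan(\xi/a_j)\in\frac\pi2+\pi\mathbb Z .$$

For $\xi>0$ we have $\psi(\xi)\le2k\xi/a_*$ and $\xi\psi'(\xi)\le k$. The positive solutions are therefore at least $\pi a_*/(4k)$, and their logarithms are at least $\pi/k$ apart.

**Interleaving $q$ copies.** Put

$$A=\mathrm{Cay}\Big(\bigoplus_{j=0}^{q-1}e^{\pi j/(kq)}\,\Omega\Big),\qquad\bar C=\bigoplus_{j=0}^{q-1}C_2 .$$

Then $\|A-I\|=o(1)$ and $\mathrm{rank}(A-A^\top)\le2q$. Also $O=\bar C^{-1/2}A\bar C^{1/2}$ is orthogonal.

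The positive frequencies of the direct sum have logarithms at least $\pi/(kq)$ apart. Hence any two of its $2kq$ frequencies differ by at least $2a_*/(k^2q)$. They lie in $[-1,1]$, where the map $\xi\mapsto(1-i\xi)/(1+i\xi)$ does not decrease distances. The eigenvalues of $O$ thus have at least the same separation, and none is real.

Choose an orthonormal eigenbasis of $O$ in conjugate pairs, and let $u$ be the sum of its vectors. Then $u$ is real. In this basis, $\sum_{t=t_0}^{t_0+\ell-1}O^tuu^\top(O^t)^\top$ has diagonal entries $\ell$. Each off-diagonal entry is a geometric sum of modulus at most $k^2q/a_*$. The off-diagonal absolute row sums are at most
$$2k^3q^2/a_*\le T/\ln T\le\ell/2 .$$
By Gershgorin's theorem, this matrix lies between $\frac\ell2I$ and $\frac{3\ell}2I$.

**Realizing the block with reflectors.** Let $A_s=(A+A^\top)/2$ and write $A=A_s^{1/2}(I+H)A_s^{1/2}$. Here $H$ is skew-symmetric of rank at most $2q$. Set

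$$Q=(I+H)(I-H^2)^{-1/2},\qquad R=(I-H^2)^{1/4}A_s^{1/2}.$$

Then $Q$ is orthogonal, $\mathrm{rank}(Q-I)\le m$, $A=R^\top QR$, and $\|R-I\|=o(1)$. Thus
$$W_0=RAR^{-1}=(RR^\top)Q$$
has the form required by Lemma 3, with the spectrum of $RR^\top$ in $[1-r,1+r]$. Taking $v=\ell^{-1/2}R\bar C^{1/2}u$ and $\Gamma=R\bar CR^\top$ gives (14).

The matrix $W_0$ is similar to $O$ through $R\bar C^{1/2}$. Hence $\|W_0^t\|\le\sqrt{\mathrm{cond}\,\Gamma}\le1/\epsilon$ for all $t$, as stated in Section 3.

### B.3 Assembling the network

Give each of the $d$ inputs its own decaying block, and in case (ii) its own growing block. Attach the oscillating block to the first input. The direct sum satisfies the assumptions of Lemma 3 for the required band. Its dimension is $m+dk$ in case (i) and $(2q+2d)k$ in case (ii).

It remains to show that the $\epsilon$-rank of $J_T$ equals this dimension. Different inputs use disjoint rows and columns of $J_T$, so we consider one input. A combination of its rows, with coefficient vector $x=(x_0,x_1,x_2)$, is a sum $f=f_0+f_1+f_2$ of oscillating, decaying and growing responses. Absent blocks contribute zero.

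Divide the lags into the first $\ell$, the last $\ell$, and the middle $T-2\ell\ge\ell$. Four windows of length $\ell$ cover all lags. So (14) gives $\frac\theta3\|x_0\|\le\|f_0\|\le4\|x_0\|$, and shows that the middle part of $f_0$ has norm at least $\|f_0\|/4$.

Put $e=(\|f_1\|+\|f_2\|)/28$. Restricting $f$ to the middle, first and last windows gives

$$\|f\|\ge\tfrac14\|f_0\|-e,\qquad\|f\|\ge\|f_1\|-\|f_0\|-e,\qquad\|f\|\ge\|f_2\|-\|f_0\|-e .$$

Add twelve times the first inequality to the other two. This gives $\|f\|\ge(\|f_0\|+\|f_1\|+\|f_2\|)/28$. Together with (13),

$$\frac\theta{84}\|x\|\le\|f\|\le5\|x\| .$$

Thus $J_T$ has full row rank, and the ratio of its smallest to its largest singular value is at least $\theta/420>\epsilon$. Since $k=(1+o(1))\Lambda$, both lower bounds follow. □
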